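# Understanding the Rank of Patch Embeddings: Sharp Laws in Bandwidth and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Many time series foundation models embed patches with a ReLU network. Yu et al. (2025a) proved that one hidden layer sends patches from a frequency band of width $\omega$ to a matrix of $\varepsilon$-rank $\mathcal O(\omega\varepsilon^{-2})$. We improve this to $\mathcal O(\omega\varepsilon^{-p})$, where $p=2(\omega-1)/(\omega+2)$ and the constant is still universal. We then determine the worst case at every depth. For $L$ hidden layers with arbitrary widths and weights, it has order $\varepsilon^{-p}\log^{p(L-1)}(1/\varepsilon)$, and our upper and lower bounds match up to constants depending on $\omega$ and $L$. Finally, we show that Gaussian initialization attains the exponent $p$ at finite width, with a rank that grows linearly in the number of bands.

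## 1 Introduction

A time series foundation model (TSFM) usually cuts its input into patches and maps each patch into a Transformer's hidden space. The numerical rank of the embedded patches affects how the model separates frequencies and how far its attention layers can be compressed (Yu et al., 2025a,b). For a matrix $\mathbf A$, this rank is

$$\operatorname{rank}_\varepsilon(\mathbf A)=|\{j:\sigma_j(\mathbf A)>\varepsilon\sigma_1(\mathbf A)\}|.$$

Theorem 1 of Yu et al. (2025a) makes two statements about an embedding with one hidden ReLU layer. Under conditions on the output norm and the bias, patches from one band of width $\omega$ have embedded $\varepsilon$-rank $\mathcal O(\omega\varepsilon^{-2})$. With Gaussian weights, $n$ patches from $n$ disjoint bands have embedded $\varepsilon$-rank $\Omega(n)$ for a fixed $\varepsilon$. The first statement uses only that ReLU does not increase norms, and the second concerns a single tolerance. This leaves open how the rank really grows as $\varepsilon$ decreases.

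We answer this question for three design choices. Throughout, $p=2(\omega-1)/(\omega+2)$.

- **Bandwidth → Exponent.** The factor $\varepsilon^{-2}$ can be replaced by $\varepsilon^{-p}$, with no loss in $\omega$ and no condition on the bias. For $\omega=2$ the rate is $\varepsilon^{-1/2}$, and for $\omega=4$ it is $\varepsilon^{-1}$. (See Section 2.)
- **Depth → Logarithms.** Each further hidden layer multiplies the worst-case rank by a factor of order exactly $\log^p(1/\varepsilon)$, whatever the widths. (See Section 2.)
- **Random Initialization → Additive Ranks.** With Gaussian weights, well-spread patches from $q$ disjoint bands attain a rank of order $q\varepsilon^{-p}$. (See Section 3.)

The exponent $p$ is familiar from ReLU kernels with uniformly distributed neurons (Bach, 2017; Liu et al., 2025). Our upper bounds assume nothing about how neurons or patches are distributed, so they apply to trained networks. Appendix A reviews related work and the origins of our tools.

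## 2 Shared Subspaces: How Many Dimensions Does a Band Occupy?

In this section, we bound the rank for arbitrary weights. The proofs are in Appendix B.

**SETUP.** A *band* is a subspace $\{\mathbf v\in\mathbb R^k:\operatorname{supp}\hat{\mathbf v}\subset B\}$, where $B$ is a set of Fourier modes. Its dimension is at most $|B|$, with equality when $B$ is closed under negating frequencies. Disjoint sets of modes give orthogonal bands. We consider

$$\boldsymbol\phi(\mathbf x)=\mathbf W_{L+1}\operatorname{ReLU}(\mathbf W_L\cdots\operatorname{ReLU}(\mathbf W_1\mathbf x))+\mathbf b\in\mathbb R^d,\qquad \Lambda=\prod_{\ell=1}^{L+1}\|\mathbf W_\ell\|_2,$$

and apply $\boldsymbol\phi$ to matrices column by column. We write $|\cdot|$ for the Euclidean norm and set

$$g_L(x)=\Big(1+\frac{\log x}{L}\Big)^{L-1}.$$

**Theorem 1.** Let $\omega\ge2$, $L\ge1$, $0<\varepsilon<1$ and $0<\kappa\le1$, and put $\eta=\kappa\varepsilon$. Let $\mathcal B$ be a band of dimension at most $\omega$. Let the columns of $\mathbf V$ lie in a union of $q$ such bands, and assume that

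$$\|\boldsymbol\phi(\mathbf V)\|_2\ge\kappa\Lambda\|\mathbf V\|_2.\tag{1}$$

1. (One hidden layer.) Let $L=1$. For every integer $r\ge1$, there is a subspace $\mathcal E\subset\mathbb R^d$ of dimension at most $r$ such that
$$\operatorname{dist}(\boldsymbol\phi(\mathbf x)-\mathbf b,\mathcal E)\le C\,r^{-\frac{3}{2(\omega-1)}}\Lambda|\mathbf x|\qquad\text{for all }\mathbf x\in\mathcal B.\tag{2}$$
In addition, $\operatorname{rank}_\varepsilon(\boldsymbol\phi(\mathbf V))\le Cq\omega\,\eta^{-p}$.

2. (Each further layer costs at most one logarithm.) For every $L$, inequality (2) holds with $C_\omega^Lg_L(r)$ in place of $C$. In addition,
$$\operatorname{rank}_\varepsilon(\boldsymbol\phi(\mathbf V))\le C_\omega^L\,q\,\big(g_L(1/\eta)/\eta\big)^p.$$

3. (Every logarithm is needed.) In each band of dimension $\omega$, there are unit patches $\mathbf V$ and an embedding with $L$ hidden layers and $\mathbf b=0$ that satisfy (1) with $\kappa=1/2$ and
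$$\operatorname{rank}_\varepsilon(\boldsymbol\phi(\mathbf V))\ge c_\omega^L\big(g_L(1/\varepsilon)/\varepsilon\big)^p.$$

The constant $C$ is universal, and $C_\omega,c_\omega>0$ depend only on $\omega$.

**BANDWIDTH.** Condition (1) with constant $\kappa$ is the norm condition of Yu et al. (2025a). The first statement therefore improves their bound by a factor of $\varepsilon^{6/(\omega+2)}$. The subspace in (2) depends only on the weights and the band, so it also serves patches that have not yet been observed.

**DEPTH.** For fixed $\omega$ and $L$, the last two statements give the worst-case order $\varepsilon^{-p}\log^{p(L-1)}(1/\varepsilon)$. They also agree up to a constant factor per layer when $L$ grows with $1/\varepsilon$.

The difficulty is that deeper neurons switch on curved surfaces whose complexity grows with the width. Replacing these surfaces by hyperplanes one scale at a time loses a constant at each scale, and the losses multiply. We avoid this by tracking a Monge–Ampère mass that is exactly additive across scales and stable under small changes of the hyperplanes.

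> **Summary:** The bandwidth determines the power of $1/\varepsilon$ in the worst-case rank, and the depth determines the power of the logarithm. The bounds do not depend on the widths.

## 3 Separate Subspaces: What Happens at Initialization?

In this section, we show that the exponent $p$ already appears with random weights. The proof is in Appendix C. A sequence on a sphere is *equidistributed* if its empirical measures converge weakly to the uniform measure, as independent uniform samples do almost surely.

**Theorem 2.** There are universal constants $\varepsilon_0,c,C>0$ with the following property. Take $q$ mutually orthogonal bands of dimension $\omega\ge2$, and fix an equidistributed sequence on the unit sphere of each. Let $\mathbf U$ contain the first $N$ terms of every sequence. Let $L=1$, let $\mathbf W_1\in\mathbb R^{m\times k}$ and $\mathbf W_2\in\mathbb R^{d\times m}$ have independent $\mathcal N(0,1)$ entries, and set $\mathbf b=-\mathbf W_2\mathbf 1_m/\sqrt{2\pi}$.

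For $0<\varepsilon\le\varepsilon_0$, all sufficiently large $N$, and all $m,d\ge Cq\omega\varepsilon^{-p}$, we have

$$\operatorname{rank}_\varepsilon(\boldsymbol\phi(\mathbf U))\ge c\,\omega^{-3/2}q\,\varepsilon^{-p}$$

with probability at least $1-Ce^{-c\min(m,d)}$. If also $m=d\ge k$, then, with the same probability bound, (1) holds for $\mathbf U$ with a universal $\kappa$.

Thus the first statement of Theorem 1 is sharp up to a factor $\mathcal O(\omega^{5/2})$, simultaneously in $q$, $\omega$ and $\varepsilon$. The required widths are optimal up to the same factor, because a rank cannot exceed $\min(m,d)$.

> **Summary:** At Gaussian initialization, each well-sampled band adds a rank of order $\varepsilon^{-p}$, provided the network is wide enough to hold it.

## 4 Conclusion

We have determined the worst-case order of the numerical rank of ReLU patch embeddings for every fixed bandwidth and depth. The exact polynomial dependence on $\omega$ for small $\varepsilon$ remains open, even for one hidden layer. We also do not know whether training produces weights that realize the logarithmic factors.

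## A Related Work

### A.1 Ranks and Spectra of ReLU Features

Yu et al. (2025b, Theorem 2) prove a related bound of $(1+\varepsilon^{-2})k$ for residual embeddings, for any activation that does not increase absolute values. Bach (2017) computes the spectrum of the ReLU kernel on a sphere. Liu et al. (2025) obtain the matching decay for antipodally quasi-uniform neurons and uniform inputs. Bietti and Bach (2021) show that depth does not change the decay of random infinite-width kernels. Theorem 1 shows that it does change the decay for worst-case weights.

Becchetti et al. (2026) bound the width at which random features of separated data have full rank or a controlled least singular value. Theorem 2 instead counts the singular values above a relative threshold, with widths independent of the number of patches.

### A.2 Geometric and Analytic Tools

For $L=1$, inequality (2) with a constant depending on $\omega$ can be deduced from the covering lemma of Matoušek (1996, Lemma 6); see also Siegel (2023). Our contribution at $L=1$ is the universal constant. That lemma concerns hyperplanes, so it does not apply to deeper layers. The number $3/2$ in (2) is also the Sobolev smoothness at which $f\mapsto|f|$ stops being bounded (Bourdaud and Meyer, 1991; Oswald, 1992).

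Several of our ingredients are borrowed. Covering the image of the identity plus a monotone map follows Minty (1962) and Dudley (1974). Treating thin and fat cells separately is in the spirit of the area-sensitive bounds of Arya et al. (2012). The stability estimate (7) is a real version of the argument of Chern et al. (1969), and the stopping time is of Calderón–Zygmund type.

## B Details of the Shared Subspaces (from Section 2)

We first collect common tools, then prove the three statements of Theorem 1 in order.

### B.1 Preliminaries

Put $D=\omega-1$. The case $\Lambda=0$ is trivial. By homogeneity, we may therefore assume that each $\|\mathbf W_\ell\|_2=1$. After identifying the band with a subspace of $\mathbb R^\omega$ and composing with the projection onto it, we may take $\mathcal B=\mathbb R^\omega$, with all weight norms at most one.

**From subspaces to ranks.** Suppose that each band has an $r$-dimensional subspace with error at most $e(r)|\mathbf x|$. These subspaces and $\mathbf b$ span at most $qr+1$ dimensions. Hence

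$$\sum_{j>qr+1}\sigma_j(\boldsymbol\phi(\mathbf V))^2\le e(r)^2\|\mathbf V\|_F^2\le q\omega\,e(r)^2\|\mathbf V\|_2^2.$$

By (1),

$$\operatorname{rank}_\varepsilon(\boldsymbol\phi(\mathbf V))\le qr+1+q\omega\,e(r)^2/\eta^2.\tag{3}$$

We will balance the terms using the identity $2-3p/D=p$.

**Charts.** Take a $1/4$-net of the unit sphere with at most $9^\omega\le81^D$ points. Every $\mathbf x$ has the form $t(z+u)$, where $z$ is in the net, $0\le t\le|\mathbf x|$, $u\perp z$ and $|u|\le1/2$. It thus suffices to approximate $u\mapsto\boldsymbol\phi(z+u)-\mathbf b$ on a ball of radius $1/2$ in $\mathbb R^D$, and to multiply the dimension by $81^D$.

**Affine maps.** For a vector-valued affine map $F$ on $\mathbb R^D$, write $w_i=\nabla F_i$ and $S=\sum_i|w_i|^2$. Let $\operatorname{osc}_Q$ denote supremum minus infimum on $Q$.

**Lemma 1.** For every bounded set $Q$, we have $\sum_i\operatorname{osc}_Q(F_i)^2\le D\,(\operatorname{diam}F(Q))^2$.

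*Proof.* Apply John's theorem (Ball, 1997) to the closure of $Q-Q$, within its span. In suitable coordinates, this set lies in the unit ball and contains vectors $v_j$ with $\sum_jc_jv_jv_j^\top=I$, where $c_j>0$ and $\sum_jc_j\le D$. In these coordinates, $\operatorname{osc}_Q(F_i)^2\le|\nabla F_i|^2=\sum_jc_j\langle\nabla F_i,v_j\rangle^2$. Sum over $i$. ∎

We also use the nonsymmetric form of John's theorem: $Q$ lies in an ellipsoid whose dilate by $1/D$ about its center lies in the closed convex hull of $Q$.

For $h>0$, define the convex functions

$$\Psi_F=\sum_i|w_i|\operatorname{ReLU}(F_i),\qquad \Psi_{F,h}=\sum_i\frac{|w_i|}2\int_{-1}^1\operatorname{ReLU}(F_i+sh|w_i|)\,ds.$$

The second is $C^1$ and satisfies $|\Psi_{F,h}-\Psi_F|\le hS$ and $|\nabla\Psi_{F,h}|\le S$.

**Lemma 2.** Suppose that $\langle\nabla\Psi_{F,h}(u)-\nabla\Psi_{F,h}(u'),u-u'\rangle\le\beta$ for all $u,u'\in Q$. Let $J=\{i:\sup_Q|F_i|\le h|w_i|\}$. Then

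$$\sum_{i\in J}\operatorname{osc}_Q(F_i)^2\le2Dh\beta.$$

*Proof.* By convexity, each index contributes a nonnegative amount to the inner product. An index in $J$ contributes exactly $(F_i(u)-F_i(u'))^2/(2h)$. Apply Lemma 1 to $(F_i)_{i\in J}$. ∎

### B.2 Proof of the First Statement

On a chart, let $F(u)=\mathbf W_1(z+u)$, so that $S\le D$. Fix $0<\delta\le1$. The map $y(u)=u+\nabla\Psi_{F,\delta}(u)/D$ takes values in a ball of radius $2$. We can therefore split the chart into at most $(9/\delta)^D$ sets $Q$ with $\operatorname{diam}y(Q)\le\delta$. For $u,u'\in Q$,

$$|u-u'|^2+\tfrac1D\langle\nabla\Psi_{F,\delta}(u)-\nabla\Psi_{F,\delta}(u'),u-u'\rangle\le\delta|u-u'|.$$

Both terms on the left are nonnegative. Hence $\operatorname{diam}Q\le\delta$, and Lemma 2 applies with $h=\delta$ and $\beta=D\delta^2$. Every coordinate that changes sign on $Q$ belongs to $J$, and $\sum_{i\in J}\operatorname{osc}_Q(F_i)^2\le2D^2\delta^3$.

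For $i\notin J$, the function $\operatorname{ReLU}(F_i)$ is affine on $Q$. For $i\in J$, we use Jackson's theorem: a 1-Lipschitz function on an interval of length $a$ is within $Ca/D$ of a polynomial of degree $D$. Thus $\operatorname{ReLU}(F)$ is within $C\delta^{3/2}$, uniformly on $Q$, of a vector-valued polynomial of degree $D$ in $u$. The powers of $D$ have cancelled.

This polynomial takes values in the span of its $\binom{2D}{D}\le4^D$ coefficients. Summing over cells and charts and applying $\mathbf W_2$, we obtain dimension at most $(2916/\delta)^D$ and error at most $C\delta^{3/2}$.

Choose $\delta=2916\,r^{-1/D}$. If this exceeds $1$, the zero subspace suffices. This proves (2). The rank bound follows from (3) with $r=\lceil\eta^{-p}\rceil$. ∎

### B.3 Proof of the Second Statement

In this subsection, constants may depend on $D$. Any other dependence is displayed.

**Step I: Linearization on ellipsoids.** Let $z_\ell(u)$ be the preactivation of layer $\ell$ on a chart, extended to all $u\in\mathbb R^D$ by the same formula. For a small $\theta>0$, the stacked vector $Z=(\theta^{\ell-1}z_\ell)_{\ell\le L}$ satisfies

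$$Z=A+B\operatorname{ReLU}(Z),\qquad A\text{ affine},\quad\|B\|_2\le\theta.\tag{4}$$

Here $A=(z_1,0,\dots,0)$, and $B$ has the blocks $\theta\mathbf W_\ell$ below its diagonal. The form (4) is preserved by affine substitutions in $u$ and by positive scaling of $Z$.

An *ellipsoid* $E$ is an affine image of a closed ball, possibly degenerate. Its *core* is its dilate by $1/2$ about its center. For an affine map $F$, define

$$\rho_E(F_i)=\min\Big\{\max_E\operatorname{ReLU}(F_i),\ \max_E\operatorname{ReLU}(-F_i)\Big\},\qquad\rho_E(F)^2=\sum_i\rho_E(F_i)^2.$$

This quantity is monotone in $E$. Lemma 1 gives $\sum_i\sup_E|F_i|^2\le C\sup_E|F|^2$, and hence $|\rho_E(F)-\rho_E(F')|\le C\sup_E|F-F'|$.

Let $P$ be the diagonal $0/1$ matrix that selects the coordinates of $Z$ that are positive at the center of $E$. Set

$$F^E=(I-BP)^{-1}A,\qquad\Phi(E)=\rho_E(F^E).$$

The maps $F^E$ and $Z$ agree at the center. Central symmetry then gives $|\operatorname{ReLU}(F^E)-PF^E|\le\Phi(E)$ on $E$. Since $Z-F^E=B(\operatorname{ReLU}(Z)-PF^E)$, for $\theta\le1/2$ we obtain

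$$\sup_E|Z-F^E|\le2\theta\Phi(E),\qquad\sup_E|\operatorname{ReLU}(Z)-PF^E|\le2\Phi(E).\tag{5}$$

If $E'\subset E$, then $\sup_{E'}|F^{E'}-F^E|\le2\theta(\Phi(E)+\Phi(E'))$. For small $\theta$, the Lipschitz property of $\rho$ lets us absorb the last term:

$$\Phi(E')\le2\rho_{E'}(F^E)+C\theta\Phi(E)\le3\Phi(E),\qquad\sup_{E'}|F^{E'}-F^E|\le C\theta\Phi(E).\tag{6}$$

**Step II: A mass for affine maps.** For a convex function $\Gamma$, the Monge–Ampère measure $\mathrm{MA}(\Gamma)$ assigns to a Borel set the volume of its subgradient image. We use these standard facts (Gutiérrez, 2001, Chapter 1). The measure is local and is unchanged by adding affine functions. It equals $\det\nabla^2\Gamma\,du$ for smooth $\Gamma$. It is weakly continuous under locally uniform convergence.

Let $\chi$ be the tensor product of $D$ centered cubic B-splines. It is nonnegative and $C^2$, has integral $1$ and support $[-2,2]^D$, and is at least $6^{-D}$ on $[-1,1]^D$. Write $\mathbb B_a$ for the centered ball of radius $a\sqrt D$, and put $X=[-1/2,1/2]^D$.

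If $\Gamma$ and $\Gamma'$ are convex and bounded in absolute value by $R$ on $\mathbb B_3$, then

$$\int\chi\,d\mathrm{MA}(\Gamma)\le C(R),\qquad\Big|\int\chi\,d\mathrm{MA}(\Gamma)-\int\chi\,d\mathrm{MA}(\Gamma')\Big|\le C(R)\sup_{\mathbb B_3}|\Gamma-\Gamma'|.\tag{7}$$

To prove this, mollify and put $\Gamma_s=(1-s)\Gamma+s\Gamma'$. The map $u+\nabla\Gamma_s$ is injective and bounded by $C(R)$ on $\operatorname{supp}\chi$. Hence $\int_{\operatorname{supp}\chi}\det(I+\nabla^2\Gamma_s)\le C(R)$, which gives the first bound. The cofactor matrix of a Hessian is divergence-free, so two integrations by parts give

$$\frac d{ds}\int\chi\det\nabla^2\Gamma_s=\int(\Gamma'-\Gamma)\operatorname{tr}\big(\operatorname{cof}(\nabla^2\Gamma_s)\nabla^2\chi\big).$$

The cofactor matrix is positive semidefinite, with trace at most $\det(I+\nabla^2\Gamma_s)$. This gives the second bound.

Define the mass of an affine map by

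$$\mathcal M(F)=\int\chi\,d\mathrm{MA}\big(\tfrac12|u|^2+\Psi_F\big).$$

**Lemma 3.** Let $F$ be affine with $\rho_{\mathbb B_4}(F)\le R$.

(a) We have $1\le\mathcal M(F)\le C(R)$. The sum of $|w_i|^2$ over the coordinates that vanish somewhere in $[-3/4,3/4]^D$ is at most $C\mathcal M(F)$.

(b) If $F'$ is affine and $\sup_{\mathbb B_4}|F-F'|\le\alpha\le1$, then $|\mathcal M(F)-\mathcal M(F')|\le C(R)\alpha$.

(c) For $0<\sigma\le1$, the cube $X$ is covered by the cores of at most $C(R,\sigma)$ ellipsoids $E'\subset\mathbb B_4$ with
$$\sum_{E'}\rho_{E'}(F)^{2D/3}\le C\big(\sigma\mathcal M(F)+\sigma^{-4D}\big).$$

*Proof.* A coordinate with no zero in $\mathbb B_3$ contributes an affine function to $\Psi_F$ there, and can be dropped. A coordinate with a zero in $\mathbb B_3$ satisfies $|w_i|+\sup_{\mathbb B_4}|F_i|\le C\rho_{\mathbb B_4}(F_i)$.

(a) The upper bound follows from (7). By mollification and the inequality $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$,

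$$\mathcal M(F)\ge1+\int\chi\,d(\Delta\Psi_F)=1+\sum_{i:\,w_i\ne0}|w_i|^2\int_{\{F_i=0\}}\chi\,d\mathcal H^{D-1}.$$

The last integral is at least $c$ when the hyperplane meets $[-3/4,3/4]^D$.

(b) Keep the indices for which $F_i$ or $F_i'$ has a zero in $\mathbb B_3$, and write $\|\cdot\|$ for the supremum norm on $\mathbb B_4$. Over these indices, $\sum\|F_i-F_i'\|^2\le C\alpha^2$ and $\sum(\|F_i\|^2+\|F_i'\|^2)\le C(R+1)^2$. The $i$th terms of $\Psi_F$ and $\Psi_{F'}$ differ by at most $C(\|F_i\|+\|F_i'\|)\|F_i-F_i'\|$. Apply Cauchy–Schwarz and (7).

(c) Drop the coordinates with no zero in $\mathbb B_3$, so that $S\le CR^2$. Take $\delta>0$ small in terms of $R$ and $\sigma$, and set

$$\lambda=\delta/\sigma\le\tfrac12,\qquad h=4D\delta,\qquad\Gamma=\tfrac12|u|^2+\Psi_{F,h},\qquad y=\nabla\Gamma.$$

By (7), we have $\operatorname{vol}y([-1,1]^D)\le C\mathcal M(F)$. By strong convexity, $y$ is a bijection of $\mathbb R^D$ and

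$$|u-u'|^2\le\langle y(u)-y(u'),u-u'\rangle.\tag{8}$$

In particular, $y^{-1}$ is 1-Lipschitz.

Tile $\mathbb R^D$ with cubes of diameter $\lambda$, and call their nonempty preimages in $X$ *cells*. A cube that meets $y(X)$ lies in $y([-1,1]^D)$. There are therefore at most $C\mathcal M(F)\lambda^{-D}$ cells. Call a cell *thin* if its width in some unit direction $e$ is at most $\sigma^2\lambda$, and *fat* otherwise.

We first count the fat cells. By John's theorem, the closed convex hull of a fat cell $Q$ contains a ball of radius $c\sigma^2\lambda$. Fix $u_0\in Q$. The convex function $\Gamma(u)-\Gamma(u_0)-\langle y(u_0),u-u_0\rangle$ is nonnegative. It is at most $\lambda^2$ on $Q$, and hence on that ball. On the concentric ball of half the radius, we thus have $|y-y(u_0)|\le C\lambda\sigma^{-2}$. Each point of $X$ consequently lies in the half-balls of at most $C\sigma^{-2D}$ fat cells. Comparing volumes shows that there are at most $C\sigma^{-4D}\lambda^{-D}$ fat cells.

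Split each fat cell into at most $C\sigma^{-D}$ pieces whose $y$-images have diameter at most $\delta$. Split each thin cell into at most $C\sigma^{1-D}$ pieces whose $y$-images, projected onto $e^\perp$, have diameter at most $\delta$. The total number of pieces is at most

$$C\big(\sigma\mathcal M(F)+\sigma^{-4D}\big)\delta^{-D}.\tag{9}$$

On either kind of piece, the right side of (8) is at most $\delta|u-u'|+\sigma^2\lambda^2=\delta|u-u'|+\delta^2$. Hence each piece has diameter at most $2\delta$, and the right side of (8) is at most $3\delta^2$ on it.

For each piece $Q$, let $E'$ be the double of its John ellipsoid. Its core contains $Q$, its diameter is at most $h$, and it lies in $\mathbb B_3$ for small $\delta$. Affine functions satisfy $\operatorname{osc}_{E'}\le2D\operatorname{osc}_Q$. Every coordinate with $\rho_{E'}(F_i)>0$ has a zero in $E'$, and so belongs to the set $J$ of Lemma 2. That lemma, with $\beta=3\delta^2$, gives $\rho_{E'}(F)^2\le C\delta^3$. Together with (9), this proves (c). ∎

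**Step III: A stopping time.** Set $H=16D$.

**Lemma 4.** There are constants $c_0>0$ and $C_0\ge1$ with the following property. Let $T\ge0$ be an integer with $\theta(T+1)\le c_0$. Then the core of any ellipsoid $E$ is covered by the cores of at most $C_0H^{TD}$ ellipsoids $E'\subset E$. Each $E'$ either satisfies $\Phi(E')\le C_0H^{-3T/2}\Phi(E)$ or belongs to a family $\mathcal S$ with

$$\sum_{E'\in\mathcal S}\Phi(E')^{2D/3}\le\tfrac12\Phi(E)^{2D/3}.$$

*Proof.* If $\Phi(E)=0$, use $E$ itself. Otherwise, an affine substitution and a scaling let us assume $E=\mathbb B_{20}$ and $\Phi(E)=1$. We will choose a small $\sigma$, then a large $K$, and finally a small $c_0$. Constants written as $C$ depend on none of these.

*Nodes.* A node $\nu$ of level $t\ge0$ has a scale $\lambda_\nu=H^{-t}$ and a center $x_\nu\in\lambda_\nu\mathbb Z^D$. Put $\chi_\nu(x)=\chi((x-x_\nu)/\lambda_\nu)$ and $E_\nu=x_\nu+\lambda_\nu\mathbb B_4$. The refinement equation for B-splines reads

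$$\chi_\nu=\sum_{\nu'}a(\nu,\nu')\chi_{\nu'},\qquad a\ge0,\qquad\sum_\nu a(\nu,\nu')=1,$$

where $\nu'$ is one level finer than $\nu$. In one dimension, the coefficients are those of $H^{-3}\zeta^{-2(H-1)}(1+\zeta+\dots+\zeta^{H-1})^4$.

Call $\nu$ a *parent* of $\nu'$ if $a(\nu,\nu')>0$. In that case, $\operatorname{supp}\chi_{\nu'}\subset\operatorname{supp}\chi_\nu$ and $E_{\nu'}\subset E_\nu$. A node $\nu$ of the preceding level nearest to $x_{\nu'}$ is a parent, and it satisfies $E_{\nu'}\subset x_\nu+\lambda_\nu[-3/4,3/4]^D$.

For an affine map $F$, let $F_{[\nu]}(u)=\lambda_\nu^{-3/2}F(x_\nu+\lambda_\nu u)$. Then $\Psi_{F_{[\nu]}}(u)=\lambda_\nu^{-2}\Psi_F(x_\nu+\lambda_\nu u)$. Consequently,

$$\lambda_\nu^D\mathcal M(F_{[\nu]})=\int\chi_\nu\,d\mathrm{MA}\big(\tfrac12|x|^2+\Psi_F\big)=\sum_{\nu'}a(\nu,\nu')\lambda_{\nu'}^D\mathcal M(F_{[\nu']}).\tag{10}$$

Write

$$F^\nu=F^{E_\nu},\qquad\mathcal M_\nu=\mathcal M(F^\nu_{[\nu]}),\qquad\Phi_\nu=\rho_{\mathbb B_4}(F^\nu_{[\nu]})=\lambda_\nu^{-3/2}\Phi(E_\nu).$$

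A node is *bad* if $\mathcal M_\nu>K$. A point of $\mathbb B_{10}$ *survives to level $t$* if it is outside the supports of all bad nodes of levels less than $t$. A node of level $t$ is *alive* if its support contains such a point. Every parent of an alive node is alive and is not bad. Alive nodes satisfy $E_\nu\subset E$, and level $t$ has at most $CH^{tD}$ of them.

*Alive nodes have bounded $\Phi_\nu$.* At level zero, (6) gives $\Phi_\nu\le3$. For an alive node $\nu'$ with nearest parent $\nu$, Lemma 3(a) and (6) give

$$\Phi_{\nu'}\le C(\sqrt K+\theta\Phi_\nu).$$

For small $\theta$, induction yields $\Phi_\nu\le R:=C'\sqrt K$ for all alive nodes.

*The total mass is almost conserved.* Let $\nu$ be any parent of an alive node $\nu'$. By (6), the maps $F^{\nu'}_{[\nu']}$ and $F^\nu_{[\nu']}$ differ by at most $C\theta R\le1$ on $\mathbb B_4$. Lemma 3(b) and the bound $\mathcal M\ge1$ give

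$$\mathcal M_{\nu'}\le(1+C(K)\theta)\,\mathcal M(F^\nu_{[\nu']}).$$

Let $a_t$ be the sum of $\lambda_\nu^D\mathcal M_\nu$ over the alive nodes of level $t$, and let $b_t$ be the part due to bad nodes. Multiply the last inequality by $a(\nu,\nu')\lambda_{\nu'}^D$, sum, and use (10). We obtain

$$a_{t+1}\le(1+C(K)\theta)(a_t-b_t).$$

Lemma 3(a) with $R=3$ gives $a_0\le C$. If $C(K)c_0\le1$, it follows that

$$\sum_{t<T}b_t\le(1+C(K)\theta)^Ta_0\le C.\tag{11}$$

The constant in (11) does not depend on $K$.

*The cover.* A point that survives to level $T$ lies in the core of $E_\nu$ for an alive node $\nu$ of that level. These ellipsoids satisfy $\Phi(E_\nu)\le RH^{-3T/2}$.

Any other point $x\in\mathbb B_{10}$ first enters the support of a bad node at some level $t<T$. That node is alive. So is a node $\nu$ of level $t$ nearest to $x$, and $x\in x_\nu+\lambda_\nu X$. Let $\mathcal N$ be the set of these nearest nodes. Each is within a bounded lattice distance of an alive bad node of the same level. Therefore (11) gives

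$$\sum_{\nu\in\mathcal N}\lambda_\nu^D\le\frac CK,\qquad\sum_{\nu\in\mathcal N}\lambda_\nu^D\mathcal M_\nu\le\sum_{t<T}b_t+K\sum_{\nu\in\mathcal N}\lambda_\nu^D\le C.$$

Apply Lemma 3(c) to $F^\nu_{[\nu]}$ for each $\nu\in\mathcal N$, scale back, and let $\mathcal S$ consist of the resulting ellipsoids. By (6),

$$\sum_{E'\in\mathcal S}\Phi(E')^{2D/3}\le C\sum_{\nu\in\mathcal N}\lambda_\nu^D\Big(\sigma\mathcal M_\nu+\sigma^{-4D}+C(K,\sigma)\theta^{2D/3}\Big)\le C\Big(\sigma+\frac{\sigma^{-4D}}K\Big),$$

provided $C(K,\sigma)c_0^{2D/3}\le1$. Choose $\sigma$ and then $K$ so that the right side is at most $1/2$. Then choose $c_0$ to meet all the smallness conditions above. The number of ellipsoids is at most $C(K,\sigma)\sum_{t\le T}H^{tD}$, as required. ∎

**Step IV: Iteration.** Let $0<\tau\le1$, and take $\theta=c/\log(e/\tau)$ with $c$ small. We claim that the core of any ellipsoid $E$ is covered by the cores of at most $C\tau^{-2D/3}$ ellipsoids with $\Phi(E')\le\tau\Phi(E)$.

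Assume $\Phi(E)>0$ and start from $E$. Whenever an ellipsoid $E'$ has $f:=\Phi(E')/(\tau\Phi(E))>1$, apply Lemma 4 to it with the least $T$ such that $C_0H^{-3T/2}f\le1$. This creates at most $Cf^{2D/3}$ ellipsoids, and only those in $\mathcal S$ can need further treatment.

The sum of $f^{2D/3}$ over the ellipsoids treated in generation $i$ is at most $2^{-i}\tau^{-2D/3}$. In particular, $f\le1/\tau$ throughout, so $\theta(T+1)\le c_0$ always holds. The process terminates, and summing over generations proves the claim.

Now fix $0<s\le1$ and apply the claim $L$ times with $\tau=s^{1/L}$. Start from the unit ball, whose core is the chart. It has $\Phi\le C$, because $F^E$ is 2-Lipschitz. We obtain at most $C^Ls^{-2D/3}$ ellipsoids with $\Phi\le Cs$.

The last block of $\operatorname{ReLU}(Z)$ is $\theta^{L-1}\operatorname{ReLU}(z_L)$. By (5), the embedding is therefore within $Cs\,\theta^{1-L}$ of an affine map on each ellipsoid. Over all charts, the values of these affine maps span at most $C_1^Ls^{-2D/3}$ dimensions. Set $s=(C_1^L/r)^{3/(2D)}$, and use the zero subspace if $s>1$. This gives

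$$e(r)\le C_2^L\,g_L(r)\,r^{-3/(2D)}.$$

For the rank, let $G=C_3^Lg_L(1/\eta)$ and $r=\lceil(G/\eta)^p\rceil$. Since $p<2$,

$$1+\frac{\log r}L\le(4+2\log C_3)\Big(1+\frac{\log(1/\eta)}L\Big).$$

For large $C_3$, this implies $C_2^Lg_L(r)\le G$. Inequality (3) then bounds the rank by $Cq(G/\eta)^p$. ∎

### B.4 Proof of the Third Statement

Constants may again depend on $D$. We first build a network whose layers are $L^2$ spaces, and then discretize it. We use the convention $\hat f(\xi)=\int f(t)e^{-i\xi t}dt$.

**Step I: One layer gains a logarithm.** For $N\ge1$ and $K\ge5$, define

$$e_N(t)=\frac{e^{-N|t|}}{2N},\qquad f_N(t)=t\int_N^{KN}e^{-s|t|}\frac{ds}s,\qquad h_N=\operatorname{ReLU}(f_N).$$

Then $\hat e_N(\xi)=1/(N^2+\xi^2)$ and $\hat h_N(\xi)=\int_N^{KN}(s+i\xi)^{-2}\,ds/s$. We claim that

$$|\hat f_N|\le2\pi\,\hat e_N,\qquad|\hat h_N|\ge\tfrac13(\log K)\,\hat e_{K^2N}.\tag{12}$$

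The first inequality follows from $|\hat f_N(\xi)|=4\int_N^{KN}|\xi|(s^2+\xi^2)^{-2}ds$.

For the second, scale to $N=1$. If $|\xi|\ge2K$, then $\operatorname{Re}(s+i\xi)^{-2}\le-12/(25\xi^2)$ for $1\le s\le K$, which suffices. If $|\xi|\le2K$, we use

$$\operatorname{Re}\frac{1+i\xi}{(s+i\xi)^2}=\frac{s^2+(2s-1)\xi^2}{(s^2+\xi^2)^2}\ge\frac1{5K^2}.$$

Since $|1+i\xi|\le3K$, this gives $|\hat h_1(\xi)|\ge\log K/(15K^3)\ge\log K/(3K^4)$. This proves (12).

By (12), there is a real Fourier multiplier of norm at most one that sends $e_N$ to $f_N/(2\pi)$. Another sends $h_N/(2\pi)$ to $a\,e_{K^2N}$, where $a=\log K/(6\pi)$. Multipliers and ReLU commute with translations. Hence one ReLU, placed between two contractions of $L^2(\mathbb R)$, sends $e_N(t-\cdot)$ to $a\,e_{K^2N}(t-\cdot)$ for every $t$.

**Step II: The network and its spectrum.** Fix a smooth function $\psi$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. For $v\in L^2(\mathbb R)$ and $|t|\le1$, Taylor's formula gives

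$$(v*e_1)(t)=\int_{-2}^1\big(\psi\cdot(v*e_1)\big)''(\beta)\operatorname{ReLU}(t-\beta)\,d\beta.$$

The map $v\mapsto(\psi\cdot(v*e_1))''$ is bounded from $L^2(\mathbb R)$ to $L^2(-2,1)$. Its adjoint sends $\operatorname{ReLU}(t-\cdot)$ to $e_1(t-\cdot)$.

Identify the band with $\mathbb R\times\mathbb R^D$. Let the first layer send $(x_0,u)$ to the function $\operatorname{ReLU}(w\cdot u-\beta x_0)$ of $(w,\beta)\in\mathbb S^{D-1}\times[-2,1]$. Follow it by the adjoint above, and rescale both linear maps to be contractions. Then apply Step I a total of $L-1$ times in the variable $\beta$, merging consecutive linear maps. The result has $L$ hidden layers and weights of norm at most one. On an input $(1,u)$ with $|u|\le1$, its output is

$$\Xi(u)(w,\beta)=c\,a^{L-1}e_N(w\cdot u-\beta),\qquad N=K^{2(L-1)}.$$

Let $\Omega=[-D^{-1/2},D^{-1/2}]^D$. For $v\in L^2(\Omega)$, Plancherel's theorem and polar coordinates give

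$$\Big\|\int_\Omega v(u)\Xi(u)\,du\Big\|^2=c\,a^{2(L-1)}\int_{\mathbb R^D}\frac{|\hat v(\zeta)|^2}{|\zeta|^{D-1}(N^2+|\zeta|^2)^2}\,d\zeta.$$

On the span of the first $j$ Dirichlet eigenfunctions of $\Omega$, extended by zero, we have $\|\nabla v\|\le Cj^{1/D}\|v\|$. At least half of $\|\hat v\|^2$ then comes from $|\zeta|\le C'j^{1/D}$. If $N\le j^{1/D}$, the $j$th singular value of $v\mapsto\int v\,\Xi$ is therefore at least

$$c\,a^{L-1}j^{-(D+3)/(2D)}=c\,a^{L-1}j^{-1/p}.$$

If $\log j\ge4DL$, choose $K=j^{1/(2DL)}$, so that $a\ge c(1+\log j/L)$. Otherwise, use the one-layer construction padded with identity layers, and note that $g_L(j)\le(1+4D)^L$. In both cases, the $j$th singular value is at least $c^Lg_L(j)j^{-1/p}$.

**Step III: Discretization.** Take a fine uniform grid $u_1,\dots,u_n$ in $\Omega$. Since $\Xi$ is Lipschitz, the singular values of $n^{-1/2}[\Xi(u_1)\cdots\Xi(u_n)]$ converge to those above, up to a fixed volume factor.

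After each linear map, insert the orthogonal projection onto the step functions of a finite family of disjoint sets. Its range is preserved by ReLU and is isometric to a Euclidean space by a positive rescaling of coordinates. We thus obtain a finite network whose weights are contractions. As the projections converge strongly to the identity, its outputs on the $n$ inputs converge.

Use the unit patches $(1,u_i)/|(1,u_i)|$, which rescales the columns by factors in $[2^{-1/2},1]$. Finally, add to every layer one neuron that carries $x_0$. This appends a row to the output and so decreases no singular value. Now $\Lambda\le\sqrt2$, $\|\mathbf V\|_2\le\sqrt n$, and $\sqrt{n/2}\le\sigma_1(\boldsymbol\phi(\mathbf V))\le\sqrt{2n}$. Hence (1) holds with $\kappa=1/2$, and

$$\sigma_j/\sigma_1\ge c_1^L\,g_L(j)\,j^{-1/p}.$$

Take $j=\lfloor(c_2^Lg_L(1/\varepsilon)/\varepsilon)^p\rfloor$ with $0<c_2<1$. If $j=0$, any of these networks suffices, since its $\varepsilon$-rank is at least one. Otherwise, $p\ge1/2$ gives

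$$1+\frac{\log(1/\varepsilon)}L\le\big(3+\log(1/c_2)\big)\Big(1+\frac{\log j}L\Big).$$

For small $c_2$, it follows that $\sigma_j/\sigma_1>\varepsilon$, so the rank is at least $j$. ∎

### B.5 Discussion of the Assumptions

- *Where is condition (1) used?* It only converts an absolute threshold into a relative one in (3). The subspace bounds hold without it.
- *Can the factor $\omega$ in the first statement be lowered?* Not uniformly in $\varepsilon$. An orthonormal basis $\mathbf V$ of the band, with $\mathbf W_1=\mathbf V^\top$, $\mathbf W_2=I$ and $\mathbf b=0$, gives $\boldsymbol\phi(\mathbf V)=I_\omega$.
- *When is the improvement large?* The gain $\varepsilon^{6/(\omega+2)}$ is significant when $\log(1/\varepsilon)$ is large compared with $\omega$. We have not optimized the constants, and $C_\omega$ in particular is large.

## C Details of the Separate Subspaces (from Section 3)

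We prove Theorem 2 in four steps. All constants in this appendix are universal.

**Step I: Counting eigenvalues.** Consider the operator with kernel $\operatorname{ReLU}(w\cdot u)$ on $\mathbb S^D$, with the uniform probability measure. It acts on spherical harmonics of degree $\ell$ by a scalar $\mu_\ell$. The formulas in Bach (2017, Appendix D.2) give $\mu_0\asymp\omega^{-1/2}$, $\mu_1=1/(2\omega)$, $\mu_\ell=0$ for odd $\ell\ge3$, and

$$|\mu_{\ell+2}|=\frac{|\ell-1|}{\ell+\omega+1}|\mu_\ell|\qquad\text{for even }\ell.$$

For $0<\gamma\le1/2$, let $r$ be the total dimension of the degrees $\ell\ge1$ with $\omega|\mu_\ell|\ge\gamma$. We claim that

$$\max\{\omega,\ c\,\omega^{-3/2}\gamma^{-p}\}\le r\le C\omega\gamma^{-p}.\tag{13}$$

The even degrees up to $2t$ have total dimension $M_t=\binom{2t+D}D$. With $x_t=1+2t/D$, we have $x_t\le M_t^{1/D}\le ex_t$. For $t\ge1$,

$$M_t(\omega\mu_{2t})^2=\frac{\omega^2\mu_0^2}{(2t-1)^2}\prod_{i<t}\frac{2i+1}{2i+2}\cdot\frac{2i+\omega}{2i+\omega+1}\asymp\omega\,t^{-5/2}x_t^{-1/2}.$$

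The products are estimated by telescoping the inequalities $\frac{a-1}{a+1}\le(\frac a{a+1})^2\le\frac a{a+2}$.

Let $t\ge1$ be the first index with $\omega|\mu_{2t}|<\gamma$, so that $r=\omega+M_{t-1}-1$. We have $M_{t-1}/M_t\ge2t^2/(Dx_t)^2$, $t\le Dx_t$ and $x_t\le3x_{t-1}$. Hence

$$\gamma^2M_{t-1}\ge c\,\omega^{-3/2}x_t^{-3}\ge c'\omega^{-3/2}M_{t-1}^{-3/D}.$$

If $t\ge2$, then $x_{t-1}\le3(t-1)$ gives $\gamma^2M_{t-1}\le C\omega x_{t-1}^{-3}\le C'\omega M_{t-1}^{-3/D}$. Solving both inequalities for $M_{t-1}$ proves (13).

**Step II: Extracting almost isotropic rows.** Write $\boldsymbol\phi(\mathbf U)=\mathbf W_2\mathbf R$. The rows of $\mathbf R$ are independent copies of $\varrho=\operatorname{ReLU}(\mathbf U^\top g)-\mathbf 1/\sqrt{2\pi}$, where $g$ is standard Gaussian. The blocks of $\varrho$ for different bands are independent and centered.

For one band with patches $u_1,\dots,u_N$, take an orthonormal eigenbasis $Y_1,\dots,Y_r$ of the harmonics counted in (13), with eigenvalues $\mu^{(j)}$. Form the $N\times r$ matrix with entries $Y_j(u_i)/(N\sqrt\omega\,\mu^{(j)})$. Let $\mathbf P$ be block diagonal with these $q$ blocks. Put $s=qr$ and $y=\mathbf P^\top\varrho\in\mathbb R^s$.

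Let $g'$ be the projection of $g$ onto a band. By equidistribution and equicontinuity, the corresponding block of $y$ differs from $\big(|g'|Y_j(g'/|g'|)/\sqrt\omega\big)_j$ by $o(1)(1+|g'|)$ as $N\to\infty$. This limit has identity covariance. By the addition theorem, its squared norm is $r|g'|^2/\omega$. Also, $\|\mathbf U\|_2^2=(1+o(1))N/\omega$. For large $N$, we conclude that

$$\mathbb E\,yy^\top\succeq\tfrac34I,\qquad\mathbb E|y|^4\le10s^2,\qquad\|\mathbf P\|_2\le\frac2{\gamma\|\mathbf U\|_2}.$$

From now on, assume $m,d\ge Cs$. Since $s\ge q\omega$, we have $\|\mathbf U\|_F^2\le s\|\mathbf U\|_2^2$.

**Step III: Many singular values are large.** Split the rows of $\mathbf{RP}$ into $G=\lfloor m/m_0\rfloor$ groups of size $m_0=640s$, discarding the remainder. The sample second moment $\Sigma$ of one group satisfies $\mathbb E\|\Sigma-\mathbb E\Sigma\|_F^2\le s/64$. The number of its eigenvalues below $1/2$ is at most $16\|\Sigma-\mathbb E\Sigma\|_F^2$, so this number has mean at most $s/4$.

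By interlacing, changing one row changes this number by at most one. McDiarmid's inequality shows that its sum over the groups is at most $Gs/2$, except with probability $e^{-cm}$.

On that event, take for each group the projection onto the eigenvalues of $\Sigma$ that are at least $1/2$. The average of these projections has norm at most one and trace at least $s/2$. It therefore has at least $s/3$ eigenvalues that are at least $1/4$. Hence

$$\sigma_{\lceil s/3\rceil}(\mathbf{RP})^2\ge Gm_0/8\ge m/16.$$

The range of $\mathbf{RP}$ has dimension at most $s\le d/16$ and is independent of $\mathbf W_2$. On this range, the least singular value of $\mathbf W_2$ is at least $\sqrt d/2$, except with probability $e^{-d/32}$. Thus

$$\sigma_{\lceil s/3\rceil}(\boldsymbol\phi(\mathbf U))\ge\tfrac1{16}\gamma\sqrt{md}\,\|\mathbf U\|_2.\tag{14}$$

**Step IV: The largest singular value.** The map $\mathbf W_1\mapsto\mathbf R$ is $\|\mathbf U\|_2$-Lipschitz in the Frobenius norm. For each unit vector $v$, we have $\mathbb E|\mathbf R^\top v|^2\le\|\mathbf U\|_F^2$. Also, $\mathbb E\|\mathbf R\|_F^2\le m\|\mathbf U\|_F^2$. Gaussian concentration and a $1/2$-net of size $5^m$ give

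$$\|\mathbf R\|_2\le C\sqrt m\,\|\mathbf U\|_2,\qquad\|\mathbf R\|_F\le2\sqrt{md}\,\|\mathbf U\|_2,$$

except with probability $Ce^{-cm}$. Conditionally on $\mathbf R$, the same net argument for $\mathbf W_2$ gives

$$\|\mathbf W_2\mathbf R\|_2\le C\big(\|\mathbf R\|_F+\sqrt d\,\|\mathbf R\|_2\big)\le C_4\sqrt{md}\,\|\mathbf U\|_2,$$

except with probability $e^{-cd}$.

Choose $\gamma=32C_4\varepsilon$ and $\varepsilon_0=1/(64C_4)$. By (13), the width hypothesis of Theorem 2 implies $m,d\ge Cs$. By (14),

$$\operatorname{rank}_\varepsilon(\boldsymbol\phi(\mathbf U))\ge qr/3\ge c\,\omega^{-3/2}q\,\varepsilon^{-p}.$$

Finally, let $m=d\ge k$. Then $\|\mathbf W_1\|_2,\|\mathbf W_2\|_2\le3\sqrt m$, except with probability $2e^{-m/2}$. Applying (14) with $\gamma=1/2$ gives (1) with $\kappa=1/288$. ∎
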